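# THE SMALLEST THRESHOLD ALREADY COVERS ENOUGH: A DIRECT PROOF OF SIMULTANEOUS CONFORMAL COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split-conformal coverage is usually proved for a rank or quantile of the pooled calibration and test scores, and then transferred to the threshold actually deployed. We prove the simultaneous coverage theorem behind RARE² (Anonymous, 2026) without that transfer. Hold out each of the $n+1$ states in turn and calibrate on the rest. Every resulting threshold covers at least $r=\lceil(n+1)(1-\alpha)\rceil$ states, so the smallest one does, and each state it covers is also covered by its own threshold. Taking expectations finishes the proof. The argument allows arbitrary ties, includes the infinite-threshold case, and uses no lemma about ranks or order statistics. The same step gives the known exact coverage for distinct scores and a risk bound for monotone losses.

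## 1 INTRODUCTION

A recurrent policy can stop early when no later iterate would improve its action by much. RARE² makes this decision from conformal upper bounds on the remaining improvement (Anonymous, 2026). Its main theorem says that, with probability at least $1-\alpha$, these bounds hold at all depths at once. That theorem is an instance of split-conformal validity (Papadopoulos et al., 2002; Vovk et al., 2005), whose known proofs are already short. Which of their steps are needed?

The standard proofs have three. They show that a statistic of all $n+1$ scores accepts at least $r$ of them, average using exchangeability, and relate the statistic to the deployed threshold, which sees only $n$ scores. The last step takes the form of a conversion between ranks and quantiles, or a comparison between order statistics of two samples.

We remove it by working only with copies of the deployed threshold. Write $S_m$ for the score of state $m$, and $Q_m$ for the threshold obtained when that state is held out. Each $Q_\ell$ covers at least $r$ scores by construction, so

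$$\#\{m: S_m\le Q_m\}\;\ge\;\#\{m: S_m\le \min_\ell Q_\ell\}\;\ge\; r. \tag{1}$$

Under exchangeability, the left side has expectation $n+1$ times the coverage probability, and the theorem follows. Our contribution is this proof; the coverage guarantee itself is classical.

## 2 RELATED WORK

Split conformal prediction and normalized residuals go back to Papadopoulos et al. (2002) and are analyzed by Lei et al. (2018). Taking a supremum of residuals to obtain a simultaneous band is also established (Diquigiovanni et al., 2021), as is the view of calibration as a choice among nested sets (Gupta et al., 2019). We use these constructions unchanged.

One family of proofs uses ranks. Angelopoulos & Bates (2021) present the argument for distinct scores, while Kuchibhotla (2020) and Anonymous (2026) break ties at random. Conformal and permutation $p$-values accommodate ties without randomization (Vovk et al., 2005; Tibshirani et al., 2026). Their validity rests on a counting inequality, commonly proved by sorting or by choosing an extremal index (see Harrison, 2012). We also make an extremal choice, but among thresholds rather than scores.

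A second family uses the quantile of the pooled scores (Tibshirani et al., 2019, Lemma 1; Barber et al., 2022, Section 6.1; Angelopoulos et al., 2024, Chapter 3; Marques F., 2025, Lemma 1). Conformal risk control generalizes this quantile to an oracle threshold fitted on all $n+1$ points (Angelopoulos et al., 2022). The pooled-quantile argument is the simplest earlier proof we know, and it is our main comparator in Section 5.

Leave-one-out arguments are closest in form. The identity between expected test loss and expected average held-out loss is a standard tool of learning theory (e.g., Haussler et al., 1994). Bai & Ramdas (2026, Lemma 3.1) use it to characterize valid symmetric risk controllers. Angelopoulos (2026, Theorem 1 and Proposition 1) combines it with a proof that every leave-one-out threshold is at least a reference threshold fitted on the full sample. The averaging and the comparison with a common lower threshold are therefore known. Our change is to let one of the leave-one-out thresholds, the smallest, serve as the reference, so that no second algorithm has to be defined or analyzed. We have not seen this choice in the literature, although so short an argument may be folklore.

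## 3 THE CALIBRATED STOPPING RULE

### 3.1 TARGETS AND PREDICTIONS

We follow the setting of Anonymous (2026). At a state $x\in\mathcal X$, a frozen policy proposes actions $a_1(x),\dots,a_K(x)$, which are scored by a fixed utility $q$. Put

$$\Delta_{k,j}(x)=\big[q(x,a_j(x))-q(x,a_k(x))\big]_+,\qquad G_k(x)=\max_{j>k}\Delta_{k,j}(x),\qquad G_K(x)=0.$$

A nonempty finite set $\mathcal I$ indexes real-valued targets $T_i$. These are the $\Delta_{k,j}$ with $k<j$ for the structured head, and the $G_k$ with $k<K$ for the scalar head. Each target has a predicted location $\hat\mu_i$ and scale $\hat\sigma_i>0$.

As in the source paper, training is separate from calibration and testing, so $T_i$, $\hat\mu_i$ and $\hat\sigma_i$ are treated as fixed measurable functions. Training randomness independent of these states is handled by conditioning on it.

### 3.2 CALIBRATION AND STOPPING

Let $X_1,\dots,X_n$ be the calibration states and $X_{n+1}$ the test state. Their scores are

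$$S_m=\max_{i\in\mathcal I}\frac{T_i(X_m)-\hat\mu_i(X_m)}{\hat\sigma_i(X_m)},\qquad 1\le m\le n+1. \tag{2}$$

Fix $0\le\alpha<1$ and set $r=\lceil(n+1)(1-\alpha)\rceil\in\{1,\dots,n+1\}$. The threshold $\hat q_\alpha$ is the $r$th smallest of $S_1,\dots,S_n$, counted with multiplicity, or $+\infty$ when $r=n+1$. It defines the bounds

$$U_i(x)=\hat\mu_i(x)+\hat q_\alpha\hat\sigma_i(x). \tag{3}$$

Given $\varepsilon\ge0$, the stopping depth $\tau_\varepsilon(x)$ is the first $k<K$ with $\max_{j>k}U_{k,j}(x)\le\varepsilon$ for the structured head, or $U_k(x)\le\varepsilon$ for the scalar head. If there is no such $k$, it is $K$.

## 4 GUARANTEES

Appendix A contains the proofs, none of which relies on a cited result. The first two statements are Theorem 1 and Corollary 2 of Anonymous (2026).

**Theorem 1 (Simultaneous coverage).** *If $X_1,\dots,X_{n+1}$ are exchangeable, then*

$$\Pr\big(T_i(X_{n+1})\le U_i(X_{n+1})\ \text{for all } i\in\mathcal I\big)\;\ge\;\frac{r}{n+1}\;\ge\;1-\alpha.$$

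**Corollary 2 (All tolerances at once).** *Under the same assumption, with probability at least $1-\alpha$ the test state satisfies $G_{\tau_\varepsilon}\le\varepsilon$ for every $\varepsilon\ge0$.*

Passing to the smallest threshold might appear wasteful. Repeating the argument with the largest threshold shows that the bound is attained, and recovers the classical exact coverage for distinct scores (Lei et al., 2018).

**Proposition 3 (Sharpness).** *If the states are exchangeable and $r\le n$, then $\Pr(S_{n+1}<\hat q_\alpha)\le r/(n+1)$. If the scores are also almost surely distinct, the coverage probability in Theorem 1 equals $r/(n+1)$.*

The proof of Theorem 1 needs the threshold only to cover enough states. It therefore extends to any rule that meets an empirical loss budget, giving a variant of conformal risk control (Angelopoulos et al., 2022).

**Proposition 4 (Any feasible rule).** *Let $\Lambda\subseteq[-\infty,\infty]$, and let $L:\mathcal X\times\Lambda\to[0,B]$ be measurable and nonincreasing in its second argument. Let $A:\mathcal X^n\to\Lambda$ be measurable, with $\sum_{m=1}^n L(x_m,A(x_1,\dots,x_n))\le c$ for all inputs. If the states are exchangeable, then*

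$$\mathbb E\,L\big(X_{n+1},A(X_1,\dots,X_n)\big)\le\frac{c+B}{n+1}.$$

The budget $c=(n+1)\alpha-B$ gives risk at most $\alpha$. The loss need not be right-continuous, the rule need not be symmetric, and a least feasible threshold need not exist.

## 5 COMPARISON WITH EARLIER PROOFS

We compare proofs of the same statement: ties are allowed, and the conclusion concerns the threshold computed from the $n$ calibration scores. Every route uses exchangeability and the reduction to the maximum score. Table 1 lists what else each requires.

Table 1: Steps required beyond those common to all routes.

| Route | Auxiliary object | Why it accepts $r$ states | Why acceptance implies coverage |
|---|---|---|---|
| Uniform rank | Rank with random tie-breakers | Tie-broken ranks form a permutation | Convert the rank event to a quantile event for the original scores |
| $p$-value | Number of scores at least $S_m$ | Counting inequality with ties | Convert the $p$-value event to a quantile event |
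| Pooled quantile | $r$th smallest of all $n+1$ scores | Definition | Compare order statistics of $n$ and $n+1$ scores |
| Oracle threshold | Infimum of thresholds feasible on all $n+1$ points | Right-continuity | Show that $\hat q_\alpha$ meets the oracle's constraint |
| **Equation (1)** | Smallest copy of $\hat q_\alpha$ | Definition of $\hat q_\alpha$ | Definition of a minimum |

In its shortest form, the pooled-quantile proof runs as follows. Let $V$ be the $r$th smallest of all $n+1$ scores. At least $r$ scores are at most $V$, and $V$ is symmetric in the scores, so $\Pr(S_{n+1}\le V)\ge r/(n+1)$. One then proves $V\le\hat q_\alpha$, that is, that deleting a score cannot lower the $r$th order statistic. This uses two properties of an order statistic: it covers $r$ scores, and no smaller number does.

Equation (1) uses only the first property and never compares samples of different sizes. When $r\le n$, the number $\min_\ell Q_\ell$ in fact equals $V$, but the proof does not use this identity. Proposition 4 confirms that the dependence has been removed, since the same argument works when there is no least feasible threshold to play the role of $V$.

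## 6 LIMITATIONS AND CONCLUSION

The earlier proofs are elementary, so the saving is modest. Relative to the source paper, we remove random tie-breaking, rank uniformity and the conversion from ranks to quantiles. Relative to the pooled-quantile proof, we remove its one lemma about order statistics, at the cost of naming the leave-one-out thresholds.

The guarantee retains its original scope. It is marginal over calibration and test states, and it requires exchangeability, which adaptive deployment can break. Within that scope, simultaneous coverage follows from one minimum and one expectation.

## AI-USE STATEMENT

This paper was written by an AI system. The proofs are given in full and have not been machine-checked.

## A PROOFS

The indices $m$ and $\ell$ range over $\{1,\dots,n+1\}$.

### A.1 SIMULTANEOUS COVERAGE

*Proof of Theorem 1.* Let $Q_m$ be the value of $\hat q_\alpha$ after $X_m$ and $X_{n+1}$ are swapped. By exchangeability, $(S_m,Q_m)$ has the same law as $(S_{n+1},\hat q_\alpha)$. Each $Q_\ell$ is either $+\infty$ or the $r$th smallest of $n$ of the scores, so at least $r$ scores are at most $Q_\ell$. This holds in particular for the smallest $Q_\ell$. Hence

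$$(n+1)\Pr(S_{n+1}\le\hat q_\alpha)\;=\;\mathbb E\,\#\{m:S_m\le Q_m\}\;\ge\;\mathbb E\,\#\{m:S_m\le\min_\ell Q_\ell\}\;\ge\; r.$$

Since the scales are positive, Equations (2) and (3) show that $S_{n+1}\le\hat q_\alpha$ holds exactly when $T_i(X_{n+1})\le U_i(X_{n+1})$ for all $i\in\mathcal I$. □

### A.2 ALL TOLERANCES AT ONCE

*Proof of Corollary 2.* Work at $X_{n+1}$ on the event of Theorem 1, which does not depend on $\varepsilon$. Take any $\varepsilon\ge0$ and put $k=\tau_\varepsilon$. If $k=K$, then $G_k=0$. Otherwise $G_k\le\max_{j>k}U_{k,j}\le\varepsilon$ for the structured head, and $G_k\le U_k\le\varepsilon$ for the scalar head. □

### A.3 SHARPNESS

*Proof of Proposition 3.* Define $Q_m$ as in Appendix A.1. At most $r-1$ of the scores used to compute $Q_\ell$ lie strictly below it. Counting $S_\ell$ as well, at most $r$ of all the scores do. Applying this to the largest $Q_\ell$ gives

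$$(n+1)\Pr(S_{n+1}<\hat q_\alpha)\;=\;\mathbb E\,\#\{m:S_m<Q_m\}\;\le\;\mathbb E\,\#\{m:S_m<\max_\ell Q_\ell\}\;\le\; r.$$

If the scores are almost surely distinct, then $S_{n+1}\ne\hat q_\alpha$ almost surely, because $\hat q_\alpha$ is one of $S_1,\dots,S_n$. The coverage probability is then at most $r/(n+1)$, and Theorem 1 gives equality. □

### A.4 ANY FEASIBLE RULE

*Proof of Proposition 4.* Let $\lambda_m$ be the value of $A(X_1,\dots,X_n)$ after $X_m$ and $X_{n+1}$ are swapped. For each realization, choose $\ell$ with $\lambda_\ell$ smallest. Monotonicity and the budget give

$$\sum_m L(X_m,\lambda_m)\;\le\;\sum_{m\ne\ell}L(X_m,\lambda_\ell)+L(X_\ell,\lambda_\ell)\;\le\; c+B.$$

By exchangeability, each of the $n+1$ terms on the left has expectation $\mathbb E\,L(X_{n+1},A(X_1,\dots,X_n))$. □
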